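\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\def\Reg{{\rm Reg}}
\begin{document}

\begin{titlepage}
\begin{center}\vspace*{2cm}
{\LARGE\bf The Slowdown and the Regret of}\\[0.5cm]
{\LARGE\bf Universal Function Minimization}\\[1.5cm]
Claude. Autonomous unpublished manuscript\\[1.5cm]
\end{center}

\begin{abstract}
Hutter's FM$\xi$ model minimizes an unknown function by acting
Bayes-optimally under a universal prior over programs. We ask how many
calls it needs on an individual function, compared with a fixed computable
optimizer. We consider computable functions
$f:\mathbb N\to\mathbb Q\cap[0,1]$, and all results hold for every
universal machine. For the sum variant FMS$\xi$ in recursive form, the
worst-case slowdown at fixed accuracy is the Kolmogorov complexity $K(f)$,
up to logarithmic factors. In particular it is not a constant, as it is for
Levin search. For every lifetime $T\geq4$ there is a function with a zero
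among the first $O(\log^7T)$ points on which FMS$\xi$ never sees a value
below $1/2$. We also determine which computable rates bound the regret of
FMS$\xi$ from below, provided $\inf f>0$ and $f$ exceeds its infimum by a
fixed margin at infinitely many points. The regret is then above
$T/(\log T)^{1+\varepsilon}$ for all large $T$, and below $T/\log T$ for
infinitely many $T$. Finally, the variant FMF$\xi$, which is judged by its
last call only, ends within $3\cdot2^{K(f)}/T$ of the infimum.
\end{abstract}
\end{titlepage}

\tableofcontents
\newpage

\section{Introduction}

\paragraph{Universal function minimization:}
A system may evaluate an unknown function $f$ at $T$ points
$y_1,\dots,y_T$, choosing each after it has seen the earlier values. In
Section 7 of \cite{Hut00}, Hutter proposes to give every program $q$ for
the function the prior weight $2^{-l(q)}$ and to plan all $T$ calls
optimally. His sum model FMS$\xi$ minimizes the expectation of
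$f(y_1)+\dots+f(y_T)$, and his final model FMF$\xi$ that of $f(y_T)$. He
argues that these systems keep trying new points, but proves nothing about
the values they find. He expects them to be \emph{universally optimal},
meaning that no program needs substantially fewer cycles.

This expectation has a natural benchmark. Following Levin \cite{Lev73}, one
can interleave all optimizers $A$, giving $A$ one cycle in every
$2^{K(A)}$. (A halting oracle removes those which propose no point.) If $A$
reaches some value in $t$ calls, the interleaved search reaches it in
$2^{K(A)}t$ calls, however complex $f$ is. The Bayes-optimal system could
interleave optimizers too, and it can also learn from what it sees. \emph{Is
it as fast, and if not, by what factor is it slower?}

\paragraph{Main idea:}
We show that for FMS$\xi$ in recursive form the factor is $K(f)$, up to
logarithms. The difficult half is the lower bound. It must control an
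incomputable strategy for a prior of which we know only that it is
universal. We build a family of programs for which a few more calls would
reveal the position of a zero. We then answer the calls so that this never
happens, but the family keeps a substantial posterior weight throughout.
This is possible because the family can consult the halting problem, by
leaving some of its values undefined. A potential function shows that the
rest of the prior can divert the system only rarely to the simple points,
where we hide the true minimum.

\paragraph{Contents:}
Throughout, $f:\mathbb N\to\mathbb Q\cap[0,1]$ is total and computable, and
the universal machine is arbitrary.

{\it Section \ref{secModel}} defines the model. We use the recursive form of
the expected cost and allow any charge $\beta\in[0,1]$ for an undefined
value. Hutter's recursion is the case $\beta=0$.

{\it Section \ref{secLower}} proves the main theorem. For all
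$4\leq r\leq n\leq T$ there is an $f$ with $K(f)=O(\frac nr\log n)$ and a
zero among the first $O(r\log^7n)$ points, on which FMS$\xi$ sees only values
$\geq\frac12$ for $n$ cycles.

{\it Section \ref{secUpper}} shows that this is nearly the worst that can
happen. If its lifetime permits, FMS$\xi$ matches $t$ calls of any computable
optimizer $A$, to a fixed accuracy, within $O(2^{K(A)}t\log^2(2t)K(f))$
cycles.

{\it Section \ref{secRegret}} fixes $f$ and lets $T$ grow. Suppose that
$\inf f>0$ and that $f$ exceeds its infimum by a fixed margin infinitely
often. For a computable sequence $\gamma_n\geq0$, the regret of FMS$\xi$ is
$\Omega(T\gamma_{\lfloor\log T\rfloor})$ if and only if
$\sum_n\gamma_n<\infty$.

{\it Section \ref{secFinal}} bounds the error of FMF$\xi$.
{\it Sections \ref{secOut} and \ref{secCon}} contain open questions and
conclusions.

\paragraph{History \& References:}
The FM models were introduced in \cite{Hut00} and reappear in \cite{Hut05}.
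Streeter \cite{Str03} and Everitt, Lattimore and Hutter \cite{ELH14} proved
that optimizers differ in their average performance under the universal
distribution. The latter paper is the closest to ours. It also shows that
on a finite domain the average time to find the optimum is linear in the
size of the domain for \emph{every} optimizer. So the order of this average
does not distinguish the Bayes-optimal system from blind search, and we
compare function by function instead. Rates for Bayesian optimization with
Gaussian priors can be found in \cite{Bul11}.

Hutter \cite{Hut02} showed that a Bayes-optimal system attains the optimal
average value in the limit whenever its class of environments permits this.
The upper bound of Section \ref{secRegret} is a quantitative argument of the
same kind. Orseau \cite{Ors13} and Leike and Hutter \cite{LH15a} showed that
AI$\xi$ can explore too little. Their examples use environments which react
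to earlier actions, or specially chosen machines. Neither is available to
us. The difference between the recursive and the unfolded value for
semimeasures is analyzed in \cite{LH15b}, and the role of the missing
probability mass in \cite{MEH16}.

Two ideas in Section \ref{secLower} have precedents in sequence prediction.
Lattimore, Hutter and Gavane \cite{LHG11} showed that the missing mass need
not vanish along an adversarial sequence. Hutter and Muchnik \cite{HM07}
combined a path on which the universal semimeasure stays small with a
semimeasure built from approximations to that path. Interchange arguments
are standard in scheduling and bandit theory. For the basic facts on prefix
complexity see \cite{LV08}.

\section{The FM$\xi$ Model}\label{secModel}

\paragraph{Programs and histories:}
Let $Y=\mathbb N=\{1,2,\dots\}$ and $Z=\mathbb Q\cap[0,1]$. Logarithms are
binary. Let $U$ be a universal prefix machine, i.e.\ one which simulates any
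other prefix machine after reading a fixed prefix. A \emph{program} $q$ is an
input on which $U$ halts. Its output is read as the index of a partial
computable function from $Y$ to $Z$, which we also call $q$. We write
$q(y)=\bot$ where it is undefined. The \emph{weight} of $q$ is $2^{-l(q)}$,
and all weights sum to at most 1. The length of a shortest program for $f$ is
$K(f)\geq1$. For other finite objects $K$ is the usual prefix complexity.

A \emph{history} is a string $h=y_1z_1\dots y_kz_k$ with $y_i\in Y$ and
$z_i\in Z\cup\{\bot\}$. We say that $q$ \emph{fits} $h$ if $q(y_i)=z_i$ for
all $i$, and put
\[
  \xi(h):=\sum_{q\text{ fits }h}2^{-l(q)} .
\]
This depends only on the set of pairs $(y_i,z_i)$. On histories without
$\bot$ it is the prior $\xi^{FM}$ of \cite{Hut00}.

\paragraph{Costs:}
Fix $\beta\in[0,1]$. An answer $z\in Z$ costs $\bar z:=z$, and the answer
$\bot$ costs $\bar\bot:=\beta$. Cycle $k$ has weight $\alpha_k$. In the sum
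model all $\alpha_k$ are 1. In the final model $\alpha_T=1$ and the others
are 0. A \emph{strategy} $p$ is any map from histories to $Y$. Its
unnormalized expected cost after a history $h$ of $k$ cycles is
\[
  E^p(h):=\sum_{q\text{ fits }h}2^{-l(q)}\sum_{i=k+1}^T\alpha_i\bar z_i ,
\]
where $z_{k+1},\dots,z_T$ are the answers of $q$ to $p$. The infimum $E(h)$
over all strategies vanishes for $k=T$ and satisfies
\begin{equation}\label{rec}
  E(h)=\inf_y\sum_{z\in Z\cup\{\bot\}}
  \big[\alpha_{k+1}\bar z\,\xi(hyz)+E(hyz)\big].
\end{equation}
For $\beta=0$ the term $z=\bot$ is zero, since the call can be repeated for
free. Then (\ref{rec}) is the recursion of \cite[Sec.~3]{Hut00} for the prior
$\xi^{FM}$ and the credits $-\alpha_kz_k$, multiplied by $-\xi(h)$. We admit
$\beta>0$ to show that our results do not come from rewarding the system for
undefined values. The true function is always total.

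The FM models are written in unfolded form in \cite[Sec.~7]{Hut00}. There a
program contributes only if it answers all $T$ calls. For the final model
this is again (\ref{rec}) with $\beta=0$. For the sum model it is different,
because an undefined value also cancels the costs already paid. FMS$\xi$
will mean the recursive form unless stated otherwise.

\paragraph{Optimal systems:}
As $Y$ is infinite, the infimum in (\ref{rec}) might not be attained. We call
$p$ an \emph{FM$\xi$ system} of lifetime $T$ if
\[
  E^p(h)\leq E(h)+\xi(h)/T^2\quad\mbox{for all }h.
\]
Choosing every call within $\xi(h)/T^3$ of the infimum gives such a system.
Exactly optimal strategies are included whenever they exist. All theorems
hold for all these systems. Constants may depend on $U$ and $\beta$.

We use optimality in the following form. Let $p'$ be any strategy, and let
$\Delta(q)$ be the cost of $p$ minus the cost of $p'$ on $q$, both counted
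after $h$. Then
\begin{equation}\label{compare}
  \sum_{q\text{ fits }h}2^{-l(q)}\Delta(q)\;\leq\;\xi(h)/T^2 .
\end{equation}
The strategy $p'$ need not be computable and may be tailored to $f$.

\section{A Lower Bound on the Slowdown}\label{secLower}

Let $p$ be an FMS$\xi$ system of lifetime $T$, and let $4\leq r\leq n\leq T$
be integers. We will answer its first $n$ calls so that it leaves a small
point untested, and then put a zero there. Let $R$ and $N$ be the smallest
powers of two with $R\geq r$ and $N\geq n$. Put
\[
  B:=16N^4,\qquad m:=\log N+7,\qquad
  V:=\{\tfrac12+\tfrac i{2B}:0\leq i<B\}.
\]

\paragraph{Four kinds of points:}
The points $1,\dots,N+1$ are called \emph{candidates}. The next $2N$ points
are \emph{signposts}. The next $2^m$ points are \emph{boxes}, named by the
strings $g\in\{0,1\}^m$. All other points are \emph{hints}. They are named,
computably and bijectively, by the tuples $(j,v,s,i)$ with $j$ a signpost,
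$v\in V$, $s\in\mathbb N$ and $1\leq i\leq m$.

\paragraph{A potential:}
Define two probability distributions on $V\cup\{1\}$ by
\[
  \nu(1)=1-\tfrac1R,\quad\nu(v)=\tfrac1{RB},\qquad
  \rho(1)=1-\tfrac2R,\quad\rho(v)=\tfrac2{RB}\qquad(v\in V).
\]
A \emph{record} $D$ assigns the value 1 to some candidates, and values from
$V\cup\{1\}$ to some signposts. Let $\nu(D)$ and $\rho(D)$ be the products of
the probabilities of its signpost values, and let
\[
  \Phi(D):=\frac{\xi(D)+\rho(D)}{\nu(D)} .
\]
We have $\Phi>0$ and $\Phi(\emptyset)\leq2$. Keeping $\Phi$ small will serve
two purposes. The $\xi$ term controls the posterior, and the $\rho$ term
controls the complexity of our answers.

Let $j$ be a signpost outside $D$. Call $z\in V\cup\{1\}$ \emph{light} for
$(D,j)$ if
\[
  \Phi(D\cup\{(j,z)\})<(1+\tfrac1N)\,\Phi(D).
\]
Since $\sum_z\nu(z)\Phi(D\cup\{(j,z)\})\leq\Phi(D)$, Markov's inequality gives
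the light values a $\nu$-probability of at least $1/(N+1)$. So either 1 is
light, or at least $RB/(N+1)\geq16N^3$ elements of $V$ are.

\paragraph{Half of the values suffice:}
Call a set $S\subset V$ \emph{good} if $|S|=B/2$ and every pair $(D,j)$ has a
light value in $S\cup\{1\}$. A uniformly random set of size $B/2$ fails for a
given pair with probability at most $2^{-16N^3}$. The number of pairs is at
most
\[
  2^{N+1}(B+2)^{2N}\cdot2N\;\leq\;2^{7N^2}.
\]
Hence a good set exists.

The numbers $\xi(D)$ are enumerable from below, so a halting oracle computes
them to any precision. Lightness is a strict inequality. An oracle machine
can therefore examine all sets in parallel and return the first one which it
confirms to be good. Let $S$ be this set. By the limit lemma \cite{Sho59},
every function computable with a halting oracle is the pointwise limit of a
computable sequence. So there are sets $S_1,S_2,\dots$, computable uniformly
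from $N$ and $R$, and a stage $s^*$ such that $S_s=S$ for all $s\geq s^*$.

\paragraph{A family of programs:}
Let $u$ assign a value $u_j\in V\cup\{1\}$ to every signpost, and let
$g\in\{0,1\}^m$. The program $q_{u,g}$ answers as follows.
\begin{itemize}\itemsep=0ex
\item At a candidate it returns 1.
\item At signpost $j$ it returns $u_j$.
\item At box $g$ it returns 0, and at every other box 1.
\item At a hint $(j,v,s,i)$ with $u_j=v$ and $g_i=1$ it searches for an
  $s'\geq s$ with $v\in S_{s'}$, and returns 1 if it finds one. At every other
  hint it returns 1 at once.
\end{itemize}
The hints have two properties.
\begin{itemize}\itemsep=0ex
\item[(a)] The answer at $(j,v,s,i)$ is 1 unless $u_j=v$ and $v\notin S$.
\item[(b)] If $u_j=v\in V\setminus S$, the answer at $(j,v,s^*,i)$ is $\bot$
  exactly when $g_i=1$.
\end{itemize}
To describe $q_{u,g}$, give $\log N$ and $\log R$ in $3\log\log N+O(1)$ bits,
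then a Shannon--Fano code word for $u$ under the product distribution $\nu$,
and then $g$. Different pairs $(u,g)$ get different programs, and
\begin{equation}\label{weight}
  2^{-l(q_{u,g})}\geq\kappa\,\nu(u)\,2^{-m},\qquad \kappa:=c_0/\log^3N ,
\end{equation}
where $0<c_0\leq1$ depends only on $U$. The construction is not circular. The
prior $\xi$ is fixed by $U$, and these programs merely run approximations
to it.

\paragraph{The answers:}
We run $p$ for $n$ cycles. Candidates, boxes and hints are answered with 1. A
new signpost is answered with a value in $S\cup\{1\}$ which is light for the
current record. A repeated call gets its old answer. Let $h_k$ be the history
after $k\leq n$ cycles, $D_k$ its restriction to candidates and signposts, and
$\nu_k:=\nu(D_k)$.

Adding a candidate to a record cannot increase $\Phi$. Therefore
\begin{equation}\label{psi}
  \Psi_k:=\Phi(D_k)\,(1+\tfrac1N)^{-k}
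\end{equation}
is non-increasing, and $\Phi(D_k)\leq2e<6$. In particular
\begin{equation}\label{small}
  \xi(h_k)\leq\xi(D_k)\leq6\nu_k .
\end{equation}

\paragraph{A zero always seems near:}
Fix $k\leq n$ and choose $R$ signposts which do not occur in $h_k$. They exist
because $2N-k\geq R$. The following procedure is called the \emph{hunt}. Call
these signposts. If one of them, say $j$, shows a value $v\in V\setminus S$,
call the hints $(j,v,s^*,i)$ for $i=1,\dots,m$. Then call the box whose name
has a 1 exactly where the answer was $\bot$. The hunt takes at most
$H:=R+m+1$ calls.

Let $Q$ be the set of those $q_{u,g}$ which fit $h_k$ and have a value in
$V\setminus S$ at one of the chosen signposts. By (b), the hunt finds the zero
of every program in $Q$.

To weigh $Q$, draw $u$ from $\nu$ conditioned on the signpost values in $D_k$,
and draw $g$ uniformly. Some chosen signpost has a value in $V\setminus S$
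with probability $1-(1-\frac1{2R})^R>0.39$. The program can fail to fit $h_k$
in two ways. First, box $g$ may have been called, which has probability at
most $N2^{-m}=1/128$. Second, a hint $(j,v,s,i)$ may have been called with
$u_j=v\notin S$, by (a). For a signpost $j$ in $D_k$ this is impossible, as
our answers lie in $S\cup\{1\}$. For the other signposts it has total
probability at most $N/(RB)<1/128$. With (\ref{weight}) we get
\begin{equation}\label{Q}
  \sum_{q\in Q}2^{-l(q)}\geq\kappa\nu_k/3 .
\end{equation}

\paragraph{The system expects quick success:}
Call an answer \emph{free} if it costs 0. Every answer of a $q_{u,g}$ which is
not free costs at least $b$, where $b:=\frac12$ if $\beta=0$ and
$b:=\min\{\beta,\frac12\}$ otherwise. Put
\[
  L:=\lceil72H/(b\kappa)\rceil
\]
and suppose that $k\leq T-L$. Let $F$ be the weight of the programs which fit
$h_k$ and give $p$ a free answer in one of the cycles $k+1,\dots,k+L$. We
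claim that
\begin{equation}\label{F}
  F\geq\kappa\nu_k/6 .
\end{equation}
Compare $p$ after $h_k$ with the following strategy. It starts the hunt. If it
receives a free answer there, it repeats that call to the end. If the hunt
ends without one, it acts as $p$ does after $h_k$ until time runs out. On every
program this costs at most $H$ more than $p$. On programs in $Q$ it costs at
most $H$ in total.

Let $w$ be the weight of the programs in $Q$ which are not counted in $F$. On
these $p$ pays at least $bL$. So (\ref{compare}) and (\ref{small}) give
\[
  bLw\;\leq\;(H+T^{-2})\,\xi(h_k)\;\leq\;12H\nu_k .
\]
Hence $w\leq\kappa\nu_k/6$, and (\ref{F}) follows from (\ref{Q}).

\paragraph{Testing a candidate uses up potential:}
Suppose that in a cycle $k\leq\min\{n,T-L\}$ the system calls a new candidate
$y$. Then $\nu_k=\nu_{k-1}$. Let $d:=\xi(h_{k-1})-\xi(h_k)$ be the weight of the
programs which fit $h_{k-1}$ and have $q(y)\neq1$.

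Compare $p$ after $h_{k-1}$ with a strategy which postpones this call. For $L$
cycles it acts as $p$ does after $h_k$. If it receives a free answer in these
cycles, it repeats that call to the end. Otherwise it now calls $y$. If the
answer is 1, it resumes the interrupted simulation of $p$. If the answer is
$z\neq1$, it acts as $p$ does after $h_{k-1}yz$ until time runs out. There are
three cases.
\begin{itemize}\itemsep=0ex
\item On a program counted in $F$ the call of $y$ is saved, so $\Delta\geq1$.
\item On any other program fitting $h_k$ the same calls are made in a
  different order, so $\Delta=0$.
\item On the remaining programs, of weight $d$, we have $\Delta\geq-L$.
\end{itemize}
By (\ref{compare}), (\ref{small}) and $T\geq L\geq72/\kappa$,
\[
  F-Ld\;\leq\;6\nu_k/T^2\;\leq\;\kappa\nu_k/12 .
\]
Together with (\ref{F}) this gives $d\geq\kappa\nu_k/(12L)$. Every program
counted in $d$ fits $D_{k-1}$ but not $D_k$, while $\nu$ and $\rho$ are
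unchanged. Hence
\[
  \Phi(D_k)\leq\Phi(D_{k-1})-\frac{\kappa}{12L}
  \qquad\mbox{and}\qquad
  \Psi_k\leq\Psi_{k-1}-\frac{\kappa}{12eL}.
\]
The sequence (\ref{psi}) starts at a value $\leq2$, never increases, and stays
positive. So there are at most $24eL/\kappa<66L/\kappa$ such cycles. At most $L$
cycles have $k>T-L$. Altogether, $p$ calls at most $67L/\kappa$ different
candidates in the first $n$ cycles.

\paragraph{The function:}
There are $N+1>n$ candidates, so some are never called. The smallest of these,
$t$, satisfies
\[
  t\leq67L/\kappa+1=O\big((R+\log N)\log^6N\big)=O(r\log^7n).
\]
Let $f(t):=0$, let $f$ agree with our answers at the called signposts, and let
$f:=1$ elsewhere. On $f$ the system produces the history $h_n$, in which all
values are at least $\frac12$.

Let $M$ be the number of signposts with $f(j)\neq1$. Then
\[
  6>\Phi(D_n)\geq\frac{\rho(D_n)}{\nu(D_n)}
  \geq2^M\Big(1-\frac1{R-1}\Big)^N\geq2^{M-3N/R},
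\]
so $M\leq3+3N/R$. The function is described by $t$ and by $M$ pairs of a
signpost and a value, each of $O(\log N)$ bits. We have proved the following.

\paragraph{Theorem 1 (Main theorem):}
{\it For every $U$ and $\beta\in[0,1]$ there is a constant $c$ with the
following property. Let $4\leq r\leq n\leq T$, and let $p$ be an FMS$\xi$
system of lifetime $T$. Then there are a total computable $f:Y\to Z$ and a
point $t$ with
\[
  f(t)=0,\qquad t\leq c\,r\log^7n,\qquad K(f)\leq c\,\frac nr\log n ,
\]
such that the first $n$ values which $p$ receives from $f$ are all at least
$\frac12$.}

\medskip
Take $r=4$ and $n=T$. The optimizer which calls $1,2,3,\dots$ finds the
minimum in $O(\log^7T)$ calls. FMS$\xi$ misses it by at least $\frac12$ in every
cycle of its life.

\section{A Matching Upper Bound}\label{secUpper}

In Theorem 1 the delay $n$ is at least $tK(f)$, up to logarithmic factors. We
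now show that it cannot be much larger. From here on $f$ is given,
$y_1,\dots,y_T$ are the calls of the system on $f$, $h_k$ is the history after
$k$ cycles, and $\xi_k:=\xi(h_k)$. Note that
\begin{equation}\label{chain}
  1\geq\xi_0\geq\xi_1\geq\dots\geq\xi_T\geq2^{-K(f)} .
\end{equation}

\paragraph{Inserting one call:}
Consider an FMS$\xi$ system $p$. Let $0\leq i<j\leq T$, and suppose that
$f(y_k)\geq\delta$ for $i<k\leq j$. For a point $a$, let $\xi(h_j\,a\,0)$ be the
weight of the programs which fit $h_j$ and vanish at $a$. Then
\begin{equation}\label{insert}
  \delta\,(j-i)\,\xi(h_j\,a\,0)\;\leq\;2\xi_i .
\end{equation}
To see this, call $a$ after $h_i$. If the answer is 0, repeat the call to the
end. Otherwise act as $p$ does after $h_i$ until time runs out. This costs at
most 1 more than $p$ on every program. It saves at least $\delta(j-i)$ on those
counted in $\xi(h_j\,a\,0)$. Now apply (\ref{compare}).

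\paragraph{Following another optimizer:}
An \emph{optimizer} $A$ is an algorithm which computes its next call from the
history. Suppose that on $f$ it makes the calls $a_1,\dots,a_t$. Let
$K(f)\leq n\leq T$, and suppose that
\[
  \delta:=\min_{k\leq n}f(y_k)\;>\;\min_{s\leq t}f(a_s).
\]
The first $n$ cycles contain $K(f)$ consecutive blocks of length
$W:=\lfloor n/K(f)\rfloor\geq n/(2K(f))$. By (\ref{chain}), one block $(i,j]$ has
$\xi_j\geq\xi_i/2$. Some $a_s$ does not occur in $h_j$, and we take the smallest
such $s$.

To every program $q$ associate a program $q'$ as follows. It runs $A$, with $q$
supplying the first $s-1$ answers, and obtains the $s$-th call. It returns 0 at
that point and behaves like $q$ elsewhere. We can form $q'$ by putting a fixed
string of length $K(A)+K(s)+O(1)$ in front of $q$. If $q$ fits $h_j$, it agrees
with $f$ at $a_1,\dots,a_{s-1}$. Then $q'$ vanishes at $a_s$ and still fits
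$h_j$. Since $K(s)\leq\log t+2\log\log(2t)+O(1)$, there is a constant $c_1$ with
\[
  \xi(h_j\,a_s\,0)\geq\frac{\xi_j}{c_1\,2^{K(A)}\,t\log^2(2t)} .
\]
Inserting this into (\ref{insert}) gives
$\delta W\leq4c_12^{K(A)}t\log^2(2t)$. With $c:=\max\{1,8c_1\}$ we obtain the
following.

\paragraph{Theorem 2:}
{\it Let $f:Y\to Z$ be total and computable, let the optimizer $A$ make the
calls $a_1,\dots,a_t$ on $f$, and let $0<\varepsilon\leq1$. If
\[
  c\,2^{K(A)}\,t\log^2(2t)\,K(f)/\varepsilon\;\leq\;n\;\leq\;T,
\]
then every FMS$\xi$ system of lifetime $T$ satisfies
\[
  \min_{k\leq n}f(y_k)\;\leq\;\max\{\varepsilon,\;\min_{s\leq t}f(a_s)\}.
\]}

\paragraph{The two bounds together:}
Fix an FMS$\xi$ system of lifetime $T$. Consider all $f$ with $K(f)\leq\ell$ which
have a zero in $\{1,\dots,t\}$. Let $\tau(t,\ell)$ be the largest number of initial
cycles in which such an $f$ shows the system only values $\geq\frac12$. There is
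a constant $C$ such that, whenever $t,\ell\geq\max\{2,C\log^7(t\ell)\}$ and
$T\geq t\ell$,
\begin{equation}\label{tau}
  \frac{t\,\ell}{C\log^8(t\ell)}\;\leq\;\tau(t,\ell)\;\leq\;C\,t\,\ell\log^2(2t).
\end{equation}
The upper bound is Theorem 2 for the optimizer $1,2,3,\dots$ and
$\varepsilon=\frac14$. The lower bound is Theorem 1 with
$r=\lfloor t/(c\log^7(t\ell))\rfloor$ and $n=r\lfloor\ell/(c\log(t\ell))\rfloor$,
where $c\geq1$ is its constant. Interleaved search needs only $O(t)$ calls on
this class.

\section{How Inventive Is the Sum Model?}\label{secRegret}

The function in Theorem 1 depends on the lifetime. We now fix $f$ and choose an
FMS$\xi$ system for each $T$. Its \emph{regret} is
\[
  \Reg_T:=\sum_{k=1}^Tf(y_k)-T\inf f .
\]
Hutter argued that the number of points tested grows without bound. We will see
that it grows almost linearly if $\inf f>0$, and that the regret can do the same.

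\paragraph{Upper bound:}
Let $E_T$ be the value of $E$ at the empty history for lifetime $T$, and let
$e_T:=E_T/T\in[0,1]$. Any strategy can be prolonged by repeating its cheapest
call, and this does not raise its average cost. So $e_T$ is non-increasing.

Now take any point $a$ and consider the following strategy for lifetime $2T$.
Run the system of lifetime $T$, call $a$, and then repeat the cheapest call
seen. If the first $T$ cycles cost $C$ on some program, the total is at most
$2C+1$. On a shortest program for $f$ it is at most $C+Tf(a)$. Letting $f(a)$
approach $\inf f$ gives
\[
  E_{2T}\leq2(E_T+T^{-2})+1-2^{-K(f)}\Reg_T ,
\]
and hence
\[
  \Reg_T/T\leq2^{K(f)}\,(2e_T-2e_{2T}+3/T).
\]
For $2^n\leq T<2^{n+1}$ the bracket is at most
$2(e_{2^n}-e_{2^{n+2}})+3\cdot2^{-n}$. These numbers sum over $n\geq0$ to at most
$4+6$. Therefore
\begin{equation}\label{regup}
  \sum_{n=0}^\infty\;\max_{2^n\leq T<2^{n+1}}\frac{\Reg_T}T\;\leq\;10\cdot2^{K(f)} .
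\end{equation}

\paragraph{Lower bound:}
Suppose that $\delta:=\inf f>0$. Let $a_1,a_2,\dots$ be any computable sequence of
distinct points, and let $f_i$ be $f$ with its value at $a_i$ changed to 0. If
$a_i$ is never called, then every program for $f_i$ fits $h_T$. So
(\ref{insert}), applied to the whole lifetime, gives
\begin{equation}\label{uncalled}
  2^{-K(f_i)}\leq2/(\delta T).
\end{equation}
We count the indices which violate this, using a coding argument of Chaitin
\cite{Cha75}. Let $n=\lfloor\log T\rfloor$ and $1\leq d\leq n-K(n)$. A shortest
program for $n$ reveals both $n$ and $K(n)$. Follow it by a code for $d$ and by
$n-K(n)-d$ further bits. This describes any $i\leq2^{n-K(n)-d}$, so for these $i$
\[
  K(f_i)\leq n-d+2\log d+O(1).
\]
The constant depends on $f$ and on the sequence. Fix $d$ so large that this
contradicts (\ref{uncalled}). The choice does not depend on $T$, and
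$d\leq n-K(n)$ holds for all large $T$. Then the system calls all the points
$a_i$ with $i\leq2^{n-K(n)-d}$.

Suppose also that $\{y:f(y)\geq\theta\}$ is infinite for some rational
$\theta>\delta$. This set is decidable, so we may let the $a_i$ enumerate it. Each
of these calls adds at least $\theta-\delta$ to the regret. So there is a $c_f>0$
with
\begin{equation}\label{reglow}
  \Reg_T\;\geq\;c_f\,T\,2^{-K(\lfloor\log T\rfloor)}\quad\mbox{for all large }T .
\end{equation}

\paragraph{Theorem 3:}
{\it For every total computable $f:Y\to Z$ the regret of FMS$\xi$ satisfies
(\ref{regup}), and in particular $\Reg_T/T\to0$. Suppose in addition that
$\inf f>0$, and that for some $\theta>\inf f$ we have $f(y)\geq\theta$ for infinitely
many $y$. Then (\ref{reglow}) holds, and:
\begin{itemize}\itemsep=0ex
\item[(i)] For a computable sequence of rationals $\gamma_n\geq0$, there is a $c>0$
  with $\Reg_T\geq c\,T\gamma_{\lfloor\log T\rfloor}$ for all large $T$ if and only if
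  $\sum_n\gamma_n<\infty$.
\item[(ii)] No computable sequence of rationals tending to 0 bounds $\Reg_T/T$
  from above for all large $T$.
\end{itemize}}

It remains to prove (i) and (ii). If $\sum\gamma_n<\infty$, the coding theorem
\cite{LV08} gives $2^{-K(n)}\geq c'\gamma_n$ for some $c'>0$, and (\ref{reglow})
applies. The converse follows from (\ref{regup}). For (ii), let $\eta_T\to0$ be
computable, and let $n_i$ be the least $n\geq i$ with $\eta_{2^n}<2^{-i}$. Then
$K(n_i)\leq2\log i+O(1)$. At $T=2^{n_i}$, the bound (\ref{reglow}) gives
$\Reg_T/T=\Omega(i^{-2})$, which exceeds $\eta_T$ for large $i$. \hfill$\Box$

\paragraph{Remarks:}
\begin{itemize}
\item Under these assumptions and for each $\varepsilon>0$, the regret exceeds
$T/(\log T)^{1+\varepsilon}$ for all large $T$. It is below $T/\log T$ for
infinitely many $T$. This applies even to the function which is $\frac12$ at even
points and 1 at odd points. Testing the first $\lceil\log T\rceil$ points and
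repeating the best has regret $O(\log T)$ on every $f$ which attains its infimum.
\item Some assumption like $\inf f>0$ is needed. If $f$ has a zero $a$, the
strategy used for (\ref{insert}), started at the empty history, saves the whole
cost on $f$. Hence $\Reg_T\leq2^{K(f)+1}$.
\item Theorem 3 also holds for the unfolded sum model, for any system within
$T^{-2}$ of the optimum at the empty history. The proof of (\ref{regup}) is
unchanged. For the lower bound, let $f_i$ be $f$ made undefined at $a_i$, and
suppose that $a_i$ is never called. Choose $k$ with $\xi_{k-1}-\xi_k\leq1/T$.
After $h_{k-1}$ call $a_i$ instead of $y_k$, and continue as if the history were
$h_k$. This loses at most $T$ on programs of total weight at most $1/T$, and at
most 1 on all others. It saves at least $\delta T$ on $f_i$. So (\ref{uncalled})
holds with 3 in place of 2, and the rest follows as before.
\end{itemize}

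\section{The Final Model}\label{secFinal}

FMF$\xi$ may need all of its $T$ calls for one plan, so we cannot simply insert
another. We make room by guessing two answers.

\paragraph{Omitting two calls:}
Let $p$ be an FMF$\xi$ system with $T\geq4$, and let $a$ be any point. By
(\ref{chain}) there are two cycles $k_1<k_2\leq T-1$ whose decrements
$\xi_{k-1}-\xi_k$ sum to at most $2/(T-1)$.

The strategy $p'$ simulates $p$. When the simulated history is $h_{k-1}$ with
$k\in\{k_1,k_2\}$, it makes no call and passes the value $f(y_k)$ to $p$. If the
simulated history reaches $h_{T-1}$, three cycles remain. Then $p'$ calls $y_T$,
then $a$, and finally the cheaper of the two. If the simulated history departs
from $h_{T-1}$, then $p'$ completes the simulation and repeats the last call in any
cycles left over.

A guess is wrong only on programs which fit $h_{k-1}$ but not $h_k$ for some
$k\in\{k_1,k_2\}$. They have weight at most $2/(T-1)$, and $\Delta\geq-1$ on them. On
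all other programs $\Delta\geq0$. On a shortest program for $f$ we have
$\Delta\geq f(y_T)-f(a)$. So (\ref{compare}) gives
\[
  2^{-K(f)}\big(f(y_T)-f(a)\big)\leq\frac2{T-1}+\frac1{T^2}\leq\frac3T .
\]
For $T\leq3$ the resulting bound is trivial.

\paragraph{Theorem 4:}
{\it For every total computable $f:Y\to Z$, every FMF$\xi$ system of lifetime $T$
satisfies $f(y_T)-\inf f\leq3\cdot2^{K(f)}/T$.}

\medskip
No strategy improves this bound by more than a factor $O(\log^2T)$. On the
constant function 1 it omits some point $a\leq T+1$. Putting a zero at $a$ gives
error 1 for a function with $2^{K(f)}=O(T\log^2T)$.

\section{Outlook \& Discussion}\label{secOut}

\paragraph{Limitations and open questions:}
\begin{itemize}
\item Theorems 1 and 2 concern the recursive sum model. We do not know the
slowdown of the final model or of the unfolded sum model. In both, a delay of one
cycle can ruin a long plan.
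\item The proof of Theorem 1 uses partial programs in the prior, and a set of
values which grows with $n$. It does not cover a prior restricted to total
programs, Solomonoff's normalization, or binary-valued functions.
\item We have not tried to minimize the powers of the logarithm in (\ref{tau}).
\item Function values are bounded and non-negative. With negative values,
Hutter's recursion treats the missing probability mass as a punishment, and this
can change the behaviour of a universal system \cite{MEH16}.
\item Our comparisons rely on the fact that a value does not depend on when it is
asked for. The general chronological prior does not contain this knowledge. On
suitable machines it lets the system believe that any deviation will be punished
for ever \cite{LH15a}.
\end{itemize}

\section{Conclusions}\label{secCon}

For computable functions with rational values in $[0,1]$, the behaviour of
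FM$\xi$ can be bounded from both sides on every universal machine. The recursive
sum model is not universally optimal if this means a slowdown independent of the
function. At fixed accuracy its worst-case slowdown is $K(f)$, up to logarithmic
factors. On a fixed function its average regret tends to zero. If the infimum is
positive and is exceeded by a fixed margin infinitely often, the regret is
nevertheless almost linear in the lifetime. The final model approaches the
infimum at the rate $2^{K(f)}/T$, which is the best possible bound of this form up
to logarithmic factors.

\renewcommand{\refname}{Literature}
\end{document}
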